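# The Price of Noise for Elitist Evolutionary Algorithms with One and with Two Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that an evolutionary algorithm solves an integer-valued problem within $h$ iterations with probability at least $0.9$. Under independent, centered evaluation noise with a known variance bound $\sigma^2\ge1$, resampling solves it with $O(\sigma^2h\log h)$ evaluations. We show that the need for the logarithm depends on the mutation operator and on the number of objectives. The (1+1) EA with fast (power-law) or geometric mutation can be simulated so that $O(\sigma^2h)$ expected evaluations suffice, on every function. For standard bit mutation, $O(\sigma^2h\log\log h)$ suffice, and this is optimal in the worst case. With two objectives the situation changes. For every unbiased operator that flips exactly one bit with constant probability, there are problems that GSEMO solves in $h$ iterations, but on which every algorithm needs $\Omega(\sigma^2h\log h/\log\log h)$ evaluations. Both lower bounds hold for Gaussian noise with $\sigma\le n^{1/4}$, on families with $n$ bits and $h=\Theta(n)$.

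**Keywords:** stochastic optimization, multi-objective optimization, runtime analysis, heavy-tailed mutation, black-box complexity.

## 1 Introduction

Most runtime results for evolutionary algorithms (EAs) assume exact objective values, whereas in stochastic combinatorial optimization these values must be estimated by sampling. It is therefore useful to have *transfer theorems*, which turn any bound for a deterministic problem into a bound for its stochastic counterpart.

Gutjahr (2012) proved such theorems for two objectives by embedding a variant of SEMO into Adaptive Pareto Sampling (APS). For constant variance and constant resolution of the objective values, his overhead factor is $O(n^3)$, improved to $O(n^2)$ for certain problems with bounded noise. He concluded that stochastic problems are typically not much harder than deterministic ones, and he asked for lower bounds and for the best way to allocate samples.

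Let us review what is known in general. For discrete objective values and Gaussian noise, Akimoto et al. (2015) showed that an algorithm with runtime $h$ can be made robust at an overhead of $O(\log h)$. Doerr and Sutton (2019) obtained a logarithmic overhead for wider classes of noise by using medians. These methods make *every* function value correct with high probability. Other work analyzes particular algorithms on noisy benchmarks; see Dinot et al. (2023), Dang et al. (2023), and Antipov and Doerr (2025). For arbitrary query algorithms, the logarithm cannot be avoided (Feige et al., 1994; Gu et al., 2026). These lower bounds leave open whether it is needed for the problems that a given EA solves quickly.

We answer this question for the (1+1) EA, and up to a factor $\log\log h$ for GSEMO, the version of SEMO with a general mutation operator. The table gives the worst-case number of noisy evaluations divided by $\sigma^2h$, for integer-valued objectives in the model of Section 2. The entries $O(\log h)$ are the known resampling bound. The other entries are Theorems 2–4.

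| mutation | one objective, (1+1) EA | two objectives, GSEMO |
|---|---|---|
| fast or geometric | $O(1)$ | $\Omega(\log h/\log\log h)$ and $O(\log h)$ |
| standard bit | $\Theta(\log\log h)$ | $\Omega(\log h/\log\log h)$ and $O(\log h)$ |

The upper bounds require nothing of the fitness landscape. Our algorithm keeps making errors at a positive rate, but it cancels their effect. If the search passes from $x$ through a misjudged point to a correctly judged point $z$, then elitism guarantees that $z$ is at least as good as $x$. The noise-free EA could thus have jumped from $x$ to $z$ directly. We lower the probability of this jump by exactly the probability of all erroneous detours. This is possible if long jumps are not too rare.

The lower bounds apply to all black-box algorithms. The bi-objective bound exploits that two distant members of an archive can remove each other, so that a long jump is no longer a substitute for several short ones.

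Several tools come from earlier work. Compensating for noise in an acceptance probability is known for Monte Carlo sampling at positive temperature (Kennedy and Kuti, 1985; Ceperley and Dewing, 1999). Our estimators are built from Bernoulli factories (Nacu and Peres, 2005; Huber, 2016). Backtracking under noise, noisy tournaments and the hardness of noisy counting appear in Feige et al. (1994). The hard instances use the long-path idea of Horn et al. (1994).

The paper is organized as follows. Section 2 specifies problems and algorithms. Section 3 describes the simulation procedure. Sections 4 and 5 derive the upper and the lower bounds, and Section 6 concludes.

## 2 Analyzed Problems and Algorithms

### 2.1 Considered Problem Class

Let $X=\{0,1\}^n$. We maximize $F:X\to\mathbb Z^d$, where $d\in\{1,2\}$. An *evaluation* of $x$ returns a random vector with mean $F(x)$, independently of everything before. Each component has variance at most $\sigma^2$, where $\sigma\ge1$ is known. Otherwise the noise distribution is unknown and may depend on $x$.

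**Runtime measure:** Each evaluation costs one time unit. Other computations are free.

Put $\delta=1/300$. A *measurement of $x$ at precision $k\ge1$* is the rounded median of $O(k)$ averages of $\lceil16\sigma^2\rceil$ evaluations each. By the inequalities of Chebyshev and Chernoff, it can be arranged to differ from $F(x)$ with probability at most $\delta e^{-k}$. Its cost is $O(\sigma^2k)$.

### 2.2 The Noise-Free Algorithms

A mutation operator is a distribution $Q$ on $X$. It turns $x$ into $y$ with probability $Q(x,y)=Q(x\oplus y)$. It is *unbiased* if $Q(y)$ depends only on the number $|y|$ of ones in $y$. Three unbiased operators are of particular interest.

- *Standard bit mutation* flips each bit independently with probability $1/n$.
- *Geometric mutation* flips $r\in\{0,\dots,n\}$ random bits with probability proportional to $2^{-r}$.
- *Fast mutation* (Doerr et al., 2017) draws $a\in\{1,\dots,n/2\}$ with probability proportional to $a^{-\beta}$ and then flips each bit independently with probability $a/n$. Here $\beta>1$ is a constant, and we take $n$ even.

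GSEMO starts with an archive holding one uniformly random point. In each iteration it mutates a uniformly chosen member. Unless a member strictly dominates the offspring, the offspring is inserted and all members that it weakly dominates are removed. In particular, it replaces a member of equal value, as in Remark 2 of Gutjahr (2012). For $d=1$, this is the (1+1) EA.

We call $h\ge16$ a *time bound* for $F$ if the noise-free algorithm finds the Pareto front within $h$ iterations with probability at least $0.9$. For $d=1$ this means finding an optimum. By Markov's inequality, a bound on the expected optimization time yields a time bound of the same order. Measuring every generated point at precision $\ln h$ gives the known cost $O(\sigma^2h\log h)$.

## 3 Simulating the (1+1) EA under Noise

In Sections 3 and 4, let $d=1$.

### 3.1 Shortcuts and Bounded Estimators

The following quantity measures how well one mutation can imitate two.

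**Definition 1.** A function $\kappa:X\to[1,\infty)$ is *admissible* for $Q$ if

$$\sum_y Q(y)\,e^{-\kappa(y)}\,Q(y\oplus z)\le Q(z)\qquad\text{for all }z\in X.\tag{1}$$

The *shortcut cost* $\chi(Q)$ is the infimum of $\sum_yQ(y)\kappa(y)$ over all admissible $\kappa$.

Call $Q$ *lazy* if $Q(0)\ge1/2$. The *lazy version* $\bar Q$ of $Q$ does nothing with probability $1/2$ and applies $Q$ otherwise. We have $\chi(\bar Q)\le\chi(Q)+2$. Indeed, put $\bar\kappa(0)=2$ and $\bar\kappa=\kappa+1$ elsewhere. Then the left side of (1) for $\bar Q$ is at most $e^{-2}\bar Q(z)+Q(z)/(2e)\le\bar Q(z)$.

For the rest of this section, $Q$ is lazy, $\chi=\chi(Q)$ is finite, and $\kappa$ is admissible with mean at most $2\chi$. We write $\kappa(x,y)=\kappa(x\oplus y)$.

We use the following case of Theorem 1 of Huber (2016). *Given $M>1$ and a coin of unknown bias $p$ with $Mp\le1/2$, a coin of bias exactly $Mp$ can be simulated with at most $19M$ expected flips.*

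**Lemma 1.** Consider a coin of unknown bias $p$ with $\min(p,1-p)\le1/16$. With $O(1)$ expected flips, one can generate

(a) a random variable in $[-1/4,5/4]$ with mean $\mathbf 1[p>1/2]$;

(b) a random variable in $[1,6/5]$ with mean $1/\max(p,1-p)$.

**Proof.** Two flips give a coin of bias $t=p(1-p)\le1/16$, and Huber's theorem gives a coin of bias $8t$. Let $a_j\ge0$ and $S=\sum_ja_j8^{-j}$. Draw $j$ with probability $a_j8^{-j}/S$ and flip $j$ coins of bias $8t$. Output $S$ if all show heads, and $0$ otherwise. The output has mean $\sum_ja_jt^j$. We apply this to

$$\sum_{j\ge0}\binom{2j}{j}t^j=\frac1{|2p-1|},\qquad \sum_{j\ge1}\binom{2j}{j}\frac{t^j}{j+1}=\frac1{\max(p,1-p)}-1 .$$

Here $S=\sqrt2$ and $S=3-2\sqrt2<1/5$, respectively, and $j$ has finite mean. Adding $1$ to the second output proves (b). For (a), multiply the first output by $+1$ or $-1$ according to a fresh flip, add $1$, and divide by $2$. □

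Let $A$ be a statement of the form $F(y)=u$ or $F(y)\ge u$. We write $\langle A\rangle$ for the variable in (a), obtained from the coin "a measurement of $y$ at precision 1 satisfies $A$". Its mean is exactly the truth value of $A$. We write $I(y,u,k)$ for the variable in (b), obtained from the coin "a measurement of $y$ at precision $k$ equals $u$". Every occurrence of an estimator denotes a fresh, independent copy.

### 3.2 The Procedure

A *node* is a pair $s=(x,v)$ of a point and a claimed value. It is *true* if $v=F(x)$ and *false* otherwise. The algorithm does not know which nodes are true.

Put $R=30$ and $\Phi(p)=1-(1-p)^R$. Since $\Phi(0.99/6)>0.99$, there is a $q\in(0.99,1)$ with $\Phi(q/6)=q$. Put $\alpha=q/6$. Then $\Phi'\le1/4$ on $[\alpha,1]$. Define

$$g(x,v)=\sum_yQ(x,y)\mathbf 1[F(y)\ge v],\qquad N(s)=\sum_{i=0}^{R-1}(1-\alpha g(s))^i .$$

Drawing $y$ from $Q(x,\cdot)$ and taking $\hat g(x,v)=\langle F(y)\ge v\rangle$ gives an unbiased estimator of $g(x,v)$. Using a fresh $\hat g(s)$ in each factor of $N(s)$ gives an unbiased estimator $\hat N(s)$. It satisfies $0\le\hat N\le\sum_{i<30}(25/24)^i<60$.

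The procedure in Fig. 1 is a depth-first search in a random tree of nodes.

```
Procedure SHORTCUT(x0, v0)
  repeat forever: EXPLORE(x0, v0);

Procedure EXPLORE(s)
  for i = 1, ..., R:
    t = ATTEMPT(s);  if t is a node then EXPLORE(t);

Procedure ATTEMPT(x, v)
  draw z from Q(x,·);  v' = measurement of z at precision κ(x,z);
  if v' < v then return nothing;
  D = DETOUR(x, v, z, v');
  G = I(z, v', κ(x,z)) · ( 1 + 1[(z,v') = (x,v)]·(1 − ĝ(x,v))/Q(0) − D );
  with probability (1 + ⟨F(z) = v'⟩·(G − 1))/6 return (z, v');
  otherwise return nothing;

Procedure DETOUR(x, v, z, v')
  draw y with probability Q(x,y)·exp(−κ(x,y))·Q(y,z)/Q(x,z);
    with the remaining probability return 0;
  k = κ(x,y);
  let π be the unknown probability that two measurements of y
    at precision k disagree;
  flip a coin of bias 75·exp(k)·π;  on tails return 0;
  draw pairs of such measurements until a pair disagrees;
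  u = first value of that pair;
  if not v ≤ u ≤ v' then return 0;
  return (1 − ⟨F(y) = u⟩) · I(y,u,k) · N̂(y,u) / 450;
```

Fig. 1. Pseudocode of SHORTCUT.

## 4 Runtime Analysis: Upper Bounds

Let us first outline the argument. Lemma 2 shows that DETOUR subtracts exactly the probability that arrives through false nodes. It follows that the tree below every true node is infinite with the same probability $q$, so backtracking favors no true node over another. The true nodes on the surviving path then form a noise-free run (Theorem 1). Lemma 3 bounds the shortcut costs, and Theorem 2 adds an outer loop in the style of APS.

Let $K(s,t)$ be the probability that ATTEMPT$(s)$ returns $t$. Write $\hat z=(z,F(z))$. For $s=(x,v)$, put

$$\rho(s,z)=Q(x,z)\mathbf 1[F(z)\ge v]+\mathbf 1[s\text{ true},\,z=x]\,(1-g(s)).$$

For true $s$, this is the transition law of the noise-free (1+1) EA. For false $s$, its total mass is $g(s)$.

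**Lemma 2.** ATTEMPT is well defined and has expected cost $O(\sigma^2\chi)$. For all $s$ and $z$, we have $\sum_{t\text{ false}}K(s,t)\le\delta$ and

$$qK(s,\hat z)+\sum_{t\text{ false}}K(s,t)\,N(t)\,\alpha\rho(t,z)=\alpha\rho(s,z).\tag{2}$$

**Proof.** By (1), the probabilities for $y$ in DETOUR sum to at most $1$. Since $\pi\le2\delta e^{-k}$, we have $75e^k\pi\le1/2$, so Huber's theorem supplies the coin. Moreover, $|D|\le\frac54\cdot\frac65\cdot\frac{60}{450}=\frac15$. Hence $G\in[0.3,4.5]$, and the acceptance probability lies in $[0,1]$.

Given $y$, the coin takes $O(e^k)$ expected measurements. So does the search for a disagreeing pair, which is started with probability $75e^k\pi$ and then takes $1/\pi$ expected trials. Averaged over $z$, the cost of DETOUR is thus at most

$$\sum_{y,z}Q(x,y)e^{-\kappa(x,y)}Q(y,z)\cdot O\big(e^{\kappa(x,y)}\sigma^2\kappa(x,y)\big)=O(\sigma^2\chi).$$

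By Lemma 1, the other steps also cost $O(\sigma^2\chi)$.

Let $\mu_y$ be the law of a measurement of $y$ at precision $\kappa(x,y)$. If $t=(y,u)$ is false, then $\langle F(y)=u\rangle$ has mean zero. Therefore

$$K(s,t)=\tfrac16Q(x,y)\mu_y(u)\mathbf 1[u\ge v].\tag{3}$$

These numbers sum to at most $\delta$.

If $F(z)<v$, all terms of (2) vanish, since $F(z)\ge u\ge v$ is impossible. If $Q(x,z)=0$, they vanish by (1). In the remaining case, condition on $z$ and on $v'=F(z)$. DETOUR obtains the pair $(y,u)$ with probability

$$75\,Q(x,y)Q(y,z)\,\mu_y(u)(1-\mu_y(u))/Q(x,z).$$

The expression in its last line has mean $0$ if $(y,u)$ is true, and mean $N(y,u)/(450(1-\mu_y(u)))$ otherwise. With (3), this yields

$$Q(x,z)\,\mathbb E(D)=\sum_{t\text{ false}}K(s,t)N(t)\rho(t,z).$$

The factor $I$ in $G$ has mean $1/\mu_z(F(z))$, so

$$K(s,\hat z)=\tfrac16Q(x,z)\,\mu_z(F(z))\,\mathbb E(G)=\tfrac16\big(\rho(s,z)-Q(x,z)\mathbb E(D)\big).$$

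Multiplication by $q=6\alpha$ gives (2). □

**Theorem 1.** Let $Q$ be lazy with $\chi(Q)<\infty$, and start SHORTCUT at a true node $(x_0,F(x_0))$. With probability one, the calls of EXPLORE that never return form an infinite path containing infinitely many true nodes. Their points $X_0,X_1,\dots$ have exactly the law of the noise-free (1+1) EA started at $x_0$. For every stopping time $T$ of this chain, the expected number of evaluations until the node of $X_T$ is created is at most $C\sigma^2\chi(Q)\,\mathbb E(T)$, where $C$ is an absolute constant.

**Proof.** We begin with an estimate. Put $\eta(s)=1/4$ for true $s$ and $\eta(s)=R$ for false $s$. For a bounded function $f\ge0$ on the nodes and a constant $b\ge0$,

$$f\le b+\eta\,Kf\quad\text{implies}\quad f\le50\,b.\tag{4}$$

To see this, let $\bar f=\sup_{\text{true}}f+\delta\sup_{\text{false}}f$. Then $Kf\le\bar f$, and so $\bar f\le(1+\delta)b+(\frac14+\frac1{10})\bar f$. Hence $\bar f\le1.6\,b$ and $f\le b+R\bar f\le50\,b$.

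(a) *Survival.* Consider the full random tree in which every node makes $R$ independent attempts. Let $\psi(s)$ be the probability that the tree rooted at $s$ is infinite. It is the limit of the iteration $\psi\mapsto\Phi(K\psi)$ started at $1$, and therefore the largest fixed point of this monotone map.

Put $a(s)=\alpha\sum_z\rho(s,z)$ and $\psi^*=\Phi(a)$. Then $\psi^*=q$ on true nodes, and $\psi^*(t)=N(t)\alpha g(t)$ on false nodes. Summing (2) over $z$ gives $K\psi^*=a$. Thus $\psi^*$ is a fixed point, and $\psi\ge\psi^*$. Since $\Phi$ is concave and $\Phi'(a)\le\eta$,

$$\psi-\psi^*\le\eta\,K(\psi-\psi^*).$$

By (4), $\psi=\psi^*$. In particular, an attempt at $s$ starts an infinite subtree with probability $a(s)$. SHORTCUT almost surely meets an infinite tree, and the calls that never return form its leftmost infinite path.

(b) *Law of the path.* Let $A(s,z)$ be the probability that an attempt at $s$ starts an infinite subtree whose leftmost infinite path has $\hat z$ as its first true node. By (a),

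$$A(s,z)=qK(s,\hat z)+\sum_{t\text{ false}}K(s,t)N(t)A(t,z).$$

This equation has only one bounded solution, because $\sum_{t\text{ false}}K(s,t)N(t)\le R\delta<1$. By (2), $A=\alpha\rho$. Its total mass is $a(s)$, so a next true node exists almost surely.

Given that the tree at a true node $s$ is infinite, the next true node on the path is therefore $\hat z$ with probability $\rho(s,z)$. Given this node and everything explored before its creation, its subtree is a fresh tree conditioned to be infinite. Induction proves the assertion on the law.

(c) *Cost.* Let $\gamma=O(\sigma^2\chi)$ bound the expected cost of an attempt. Let $W(s)$ be the expected cost of EXPLORE$(s)$, counted only on the event that the call returns. On this event, all $R$ attempts have finite subtrees. Hence

$$W\le R\gamma+R(1-a)^{R-1}KW\le R\gamma+\eta\,KW,$$

and (4) gives $W\le50R\gamma$.

Let $V(s)$ be the expected cost until the next true node on the path is created, counted only on the event that the call does not return. Then

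$$V(s)\le R\gamma+R\sup W+R\sum_{t\text{ false}}K(s,t)V(t).$$

Since $R\delta=1/10$, we get $V=O(\gamma)$. In both estimates, boundedness is ensured by first counting only attempts up to a fixed depth, and then letting the depth tend to infinity.

By (b), given $X_0,\dots,X_j$, the expected cost between the creation of $X_j$ and that of $X_{j+1}$ is at most $\sup V/q$. The event $\{T>j\}$ is determined by $X_0,\dots,X_j$, so summation over $j$ gives $O(\gamma)\mathbb E(T)$. The finite trees at the root add $O(\gamma)$ to the first step. □

**Remark 1.** Only reflexivity and transitivity of "$\ge$" were used. Theorem 1 therefore also holds for $d=2$ if a *single* point is kept and offspring are accepted according to a fixed preorder. Examples are weak dominance, a lexicographic order and any scalarization.

**Lemma 3.** Geometric and fast mutation have $\chi(Q)=O(1)$, with a constant depending on $\beta$ in the latter case. For standard bit mutation and every $T\ge16$, there is an operator $Q_T$ within total variation distance $1/(100T)$ of it such that $\chi(Q_T)=O(\log\log T)$.

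**Proof.** In the Appendix.

**Theorem 2.** For each operator $Q$ with $\chi(Q)<\infty$, there is an algorithm with the following property. Let $F:X\to\mathbb Z$ be any function, and let $h$ be a time bound for the (1+1) EA with operator $Q$ on $F$. Under the noise of Section 2.1, the solution proposed by the algorithm is optimal, and stays optimal, after an expected number of

$$O(\sigma^2\chi(Q)\,h)$$

evaluations. This is $O(\sigma^2h)$ for fast and for geometric mutation. For standard bit mutation, $O(\sigma^2h\log\log h)$ can be achieved. The algorithms do not need to know $h$.

**Proof.** For $k=4,5,\dots$, round $k$ sets $T=2^k$. It uses the lazy version of $Q$ or, for the last bound, of $Q_T$. Let $\chi_k$ bound the shortcut cost of this operator. We can take $\chi_k=\chi(Q)+2$ or $\chi_k=\Theta(\log k)$, respectively.

*Solution proposal.* Choose $x_0$ uniformly and measure it at precision 1. Run SHORTCUT from the resulting node for $100C\sigma^2\chi_kT$ evaluations. This creates $O(\chi_kT)$ nodes.

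*Solution evaluation.* Play a knockout tournament among the points of these nodes, measuring both players at precision $i$ in stage $i$. Compare the winner with the currently proposed solution at precision $2k$, and keep the better one.

The number of players halves in each stage, so the round costs $O(\sigma^2\chi_k2^k)$.

Let $k_0$ be minimal with $2^{k_0}\ge40h$. For $k\ge k_0$, each of the following failures has probability at most $0.01$:

- The root is false.
- Fewer than $h$ of $T$ lazy steps apply the operator.
- Optimally coupled mutations from $Q$ and $Q_T$ differ within $T$ steps.
- The run is stopped before $X_T$ is created (Theorem 1 and Markov's inequality).
- The tournament has an optimal player but no optimal winner (probability at most $\sum_{i\ge1}2\delta e^{-i}$).

Hence the winner is optimal with probability at least $4/5$, independently of earlier rounds. Let $p_k$ be the probability that the proposed solution is not optimal after round $k$. Then $p_k\le p_{k-1}/5+e^{-2k}$, so $p_k=O(4^{k_0-k})$. The expected time after which the proposal stays optimal is thus of order at most

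$$\sigma^2\sum_{k\ge k_0}4^{k_0-k}\chi_{k+1}2^{k+1}=O(\sigma^2\chi_{k_0}h).\qquad\square$$

**Example 1.** On LeadingOnes, fast mutation improves the current point with probability $\Omega(1/n)$, so $h=O(n^2)$. Resampling turns this into $O(\sigma^2n^2\log n)$, and Theorem 2 into $O(\sigma^2n^2)$. The saving grows with the difficulty of the problem. For $h=2^{\Theta(n)}$, it is a factor of order $n$.

## 5 Runtime Analysis: Lower Bounds

Both lower bounds are built from *gates*. A gate is either open, or closed at one of $J$ hidden places. The EA has a constant chance to pass an open gate in $O(\log n)$ iterations, and it almost never passes a closed one. To be equally sure that a gate is open, a noisy algorithm must spend order $\sigma^2\log n$ evaluations per place. Lemma 4 turns this into an overhead of order $J$. It then remains to construct gates with large $J$.

The auxiliary symbols of Sections 3 and 4 are no longer needed, and some are reused. Throughout, $Q$ is unbiased and flips exactly one bit with probability at least a constant $p>0$. Constants may depend on $p$, and $n$ is a large multiple of $120$.

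### 5.1 From Gates to Hard Problems

Split the bits into 12 blocks of length $N=n/12$. The *coordinate* of a block is its number of ones minus $N/10$. Our functions depend only on the coordinate vector

$$u=(u_0,\zeta,c)\in\mathbb Z\times\mathbb Z^3\times\mathbb Z^8 .$$

Norms $|\cdot|$ and distances are taken in $\ell_1$. Put $m=\lceil2400\ln n\rceil$. *Near* means at distance less than $m$.

Consider a parent with all coordinates in $[0,N/10]$ and $u_0<m$. Our functions will reject every offspring of such a parent that increases $u_0$. Define the *size* of a mutation as $0$ in that case, and as the number of flipped bits otherwise. With $c_0=p/120$, the following facts hold.

**(P1)** Each *unit move*, which changes one given coordinate by $+1$ or by $-1$, has probability at least $c_0$.

**(P2)** The size is at least $r$ with probability at most $e^{-r/800}$. Indeed, given $r$ flips, the change of $u_0$ is a sum of $r$ draws without replacement from numbers in $[-1,1]$ with mean at least $1/20$, and the inequality of Hoeffding (1963) applies. Hence the expected size is $O(1)$. Also, for a constant integer $C_0\ge800$, the total size in $t$ consecutive iterations exceeds $C_0t$ with probability at most $e^{-t}$.

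**(P3)** Suppose that an offspring replaces its parent exactly if one coordinate stays above a given floor and the other coordinates satisfy a condition that holds when they are unchanged. Then this coordinate increases by at least $c_0$ in expectation. Indeed, condition on the flips outside its block and on the number $i$ of flips inside. The mean change is then at least $3i/5$, and the floor only cancels decreases. This remains true if mutations above some size $r\ge1$ are discarded.

By (P2), a size of $m$ or more occurs within $O(n)$ iterations only with probability $O(n^{-2})$. *We therefore analyze the process in which such offspring are discarded.* We also use additive drift (He and Yao, 2001): a quantity that is confined to an interval of length $l$, and has drift at least $c$ until it is stopped, is stopped after at most $l/c$ expected steps.

**Definition 2.** A *gate with $J$ places*, where $1\le J\le m$, consists of disjoint sets $D,Y,Z\subseteq\{0,\dots,L\}^3$ with $L=O(m)$, and of functions $g_0,\dots,g_J:D\to\mathbb Z^d$. We require that

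- $0\in D$, and the sets $\{0\}$, $Y$, $Z$ have mutual distances at least $m$;
- the sets $\{g_j\ne g_0\}$ for $j\ge1$ are disjoint, and $|g_j-g_0|=O(1)$.

A *visit* is a run of GSEMO on $g_\theta(\zeta)$, started from one point of $D$ near $0$. Offspring that change $u_0$ or $c$, or that leave $D\cup Y\cup Z$, are rejected. The visit ends with the first offspring in $Y\cup Z$. We further require:

**(G1)** Every visit has expected length $O(m)$.

**(G2)** If $\theta\ne0$, then with probability $1-O(n^{-2})$ no archive member is ever near $Y$.

**(G3)** If $\theta=0$ and the visit starts at $0$, then with probability $\Omega(1)$ no archive member is ever near $Z$.

**Lemma 4.** Given a gate with $J$ places, there is a family of functions $X\to\mathbb Z^d$, each with a one-point Pareto front, with the following properties.

(a) GSEMO has a common time bound $h=\Theta(n)$ on the family.

(b) Let each objective carry independent $\mathcal N(0,\sigma^2)$ noise, where $1\le\sigma\le n^{1/4}$. There is a constant $\varepsilon>0$ such that every algorithm using at most $\varepsilon\sigma^2nJ$ evaluations has success probability $o(1)$ on some member of the family. Success means that an evaluated point or the single output point is efficient.

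**Proof.** *Construction.* Let $C_1$ be a large constant integer and $K=\lfloor N/(100C_1m)\rfloor$. The hidden parameter is $\theta\in\{0,\dots,J\}^K$. Define $k^*\in\mathbb N_0^6$ by

$$k^*_j=\#\{i:\ \theta_i\ne0,\ i\equiv j \bmod 6\}.$$

The family consists of the functions $F_\theta$ below with $|k^*|\le2K/m$.

We use a directed graph on the vectors $c=(r,y,k)\in\mathbb N_0\times\mathbb N_0\times\mathbb N_0^6$ with $y+|k|\le K$ and $|c|\le5C_1K$. A vertex is *terminal* if $y+|k|=K$. Any other vertex *tests* the index $i=y+|k|+1$. It has the following two edges, as far as their heads are vertices.

- The $Y$-edge increments $y$.
- The $Z$-edge increments $r$ if $r<C_1(y+m|k|+m)$. Otherwise it increments $k_j$, where $j\equiv i\bmod 6$.

Shift all gate values by a common constant so that they lie in $[0,H)^d$, with an integer $H>2m+3L$. The values of $F_\theta$ are as follows, where a scalar applies to every objective.

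- *Gate points* $(0,\zeta,2mc)$, where $c$ tests $i$ and $\zeta\in D$, have value $2H|c|+g_{\theta_i}(\zeta)$.
- *Terminal points* $(0,0,2mc)$, where $c$ is terminal, have value $2Hn+\mathbf 1[k=k^*]$.
- An edge from $c$ to $c+e$ has *edge points* $(0,\zeta,2mc+te)$ for $0\le t<2m$. For $t<m$, $\zeta$ ranges over $Y$ or $Z$, according to the type of the edge. For $t=m$, it ranges over $\{0,\dots,L\}^3$. For $t>m$, it is $0$. The value is $2H|c|+H+t+3L-|\zeta|$.
- *Entrance points* are those with $m\le u_0\le N/2$, and the *corridor* points $(u_0,0,0)$ with $0<u_0<m$. They have value $-|u|$.
- All other points have value $-2n$.

The efficient points are the terminal points with $k=k^*$.

*Proof of (a).* With probability $1-o(1)$, the initial point is an entrance point. Every entrance point has an improving unit move of probability at least $c_0$, so the entrance is left after $O(n)$ expected iterations. Under an unbiased mutation, the number of ones in a block is a Markov chain that is reversible for the binomial distribution. A jump from $m\le u_0\le N/2$ to $u_0=0$ thus has probability at most

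$$\binom N{N/10}\Big/\binom N{N/10+u_0}\le2^{-m}.$$

So with probability $1-o(1)$, the run enters the gate at $c=0$ through the corridor.

While the archive is in a gate, the only other points that can be accepted are points with $t<m$ on the outgoing edges. Such a point replaces the whole archive. Its parent must be near $Y$ or near $Z$, respectively. Until this happens, the run is a visit, and it happens at the latest when the visit ends.

On an edge, the archive has one member, and an improving unit move always exists. Since sizes are below $m$, a switch to another edge is possible only between the parts $t>m$ of edges with the same head. Hence the head is reached after $O(m)$ expected iterations, with $\zeta$ near $0$.

On the last part of an edge, and in the corridor, the distance $l$ to the origin of the next gate never increases. An iteration reduces it with probability at least $c_0$, and enters the gate elsewhere with probability at most $e^{-l/800}$. The gate is therefore entered at its origin with probability at least

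$$\prod_{l\ge1}\frac{c_0}{c_0+e^{-l/800}}=\Omega(1).\tag{5}$$

Call the decision on index $i$ *wrong* if the run leaves $i$ by incrementing $y$ although $\theta_i\ne0$, or by incrementing $k$ although $\theta_i=0$. By (G2), the first kind occurs with total probability $o(1)$.

Suppose that the first wrong decision is of the second kind, and that it concerns the $t$-th index in a maximal run of zeros of $\theta$. When the first index of this run was reached, the slack $C_1(y+m|k|+m)-r$ was $C_1m$. So the next $C_1(t-1+m)$ visits produced fewer than $t$ exits through $Y$. By (G3) and (5), each of them exits through $Y$ with conditional probability $\Omega(1)$. For large $C_1$, the Chernoff bound makes this event less likely than $e^{-m}$. A union bound over the indices shows that with probability $1-o(1)$, no decision is wrong.

As long as no decision is wrong, $|c|\le K+C_1(3K+m)<5C_1K$, so the required edges exist. There are $O(K)$ visits and edges, of expected total length $O(Km)=O(n)$, and the run ends with $k=k^*$. Markov's inequality gives (a).

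*Proof of (b).* Draw the $\theta_i$ independently. Let $\theta_i=0$ with probability $1-1/m$, and let $\theta_i$ be uniform on $\{1,\dots,J\}$ otherwise. With probability $1-o(1)$, $F_\theta$ belongs to the family. It therefore suffices to bound the average success probability.

Delete the term $\mathbf 1[k=k^*]$ from the function. This does not affect the run before its first success. The modified run names at most $\varepsilon\sigma^2nJ+1$ candidates for $k^*$, and we must show that they are unlikely to include $k^*$. Each observation now depends on at most one $\theta_i$. Hence the $\theta_i$ are independent given the whole transcript.

Let $\Lambda_{ij}$ be the likelihood ratio of $\theta_i=j$ against $\theta_i=0$. Consider an evaluation in a gate testing $i$, at a point where $\Delta=g_j-g_0\ne0$, and let $\xi$ be its noise. It affects $\Lambda_{ij}$ for this $j$ only. Whatever $\theta_i$ is, it contributes at least $(\xi\cdot\Delta-\|\Delta\|_2^2/2)/\sigma^2$ to $\ln\Lambda_{ij}$.

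Let $n_i$ be the number of these evaluations, over all $j$, and let $B=O(1)$ bound $\|\Delta\|_2^2$. Summing over them, define

$$E_i=\exp\sum\big(-\xi\cdot\Delta-\|\Delta\|_2^2/2\big)/\sigma^2 .$$

This is the final value of a martingale with mean $1$. By the inequality of arithmetic and geometric means, the posterior odds of $\theta_i\ne0$ satisfy

$$O_i=\frac1{(m-1)J}\sum_j\Lambda_{ij}\ \ge\ \frac1m\exp\Big(-\frac{Bn_i/\sigma^2+\ln E_i}{J}\Big).\tag{6}$$

Call $i$ *undecided* if

$$Bn_i/\sigma^2\le\tfrac18J\ln K,\qquad E_i\le K^{1/8},\qquad O_i\le1 .$$

Since $K\ln K=\Theta(n)$, the first condition fails for at most $K/20$ indices if $\varepsilon$ is small. By Markov's inequality, the expected numbers of indices violating the second and the third are at most $K^{7/8}$ and $2K/m$. So with probability $1-o(1)$, each residue class modulo 6 contains at least $K/13$ undecided indices.

For these indices, (6) gives $K^{-1/3}\le O_i\le1$. Given such a transcript, the six numbers $k_j^*$ are thus independent, and each is a sum of independent Bernoulli variables with variance $v=\Omega(K^{2/3})$. By Fourier inversion, such a sum takes any given value with probability at most

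$$\frac1{2\pi}\int_{-\pi}^{\pi}e^{-2v\sin^2(t/2)}\,dt\le v^{-1/2}.$$

Each candidate is therefore correct with probability $O(K^{-2})$. There are $O(n^{3/2}m)=o(K^2)$ candidates. □

### 5.2 One Objective

**Theorem 3.** For all large multiples $n$ of 120, there is a family of functions $X\to\mathbb Z$ on which the (1+1) EA with standard bit mutation has a time bound $h=\Theta(n)$, and for which the following holds. Under Gaussian noise with $1\le\sigma\le n^{1/4}$, every algorithm that finds an optimum of each member with constant probability needs $\Omega(\sigma^2h\log\log h)$ evaluations.

**Proof.** Let $\ell$ be minimal with $\ell!\ge n^3$, and put $J=\lfloor m/\ell\rfloor=\Theta(\log\log n)$. By Lemma 4, it suffices to construct a gate with $J$ places. We use points $\zeta=(0,a,b)$ with $a,b\ge0$. For a large constant multiple $L_1$ of $m$, let

$$D=\{a<L_1,\ b<3m\},\quad Y=\{a\le L_1-m,\ 3m\le b<4m\},\quad Z=\{L_1\le a<L_1+m,\ b<3m\}.$$

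Put $g_0=1$. For $j\ge1$, let $g_j=0$ on the valley $m+(j-1)\ell\le b<m+j\ell$, and $g_j=1$ elsewhere.

By (P3), $a$ has drift at least $c_0$, if a final step into $Y$ is counted as leaving $a$ unchanged. This proves (G1).

A visit starts with $b<m$ and never enters the valley. Crossing it requires more than $\ell$ flips, which has probability at most $1/\ell!\le n^{-3}$ per iteration. Together with (G1), this proves (G2).

For (G3), stop when $b\ge3m$ or $a>L_1-2m$. Until then, $b$ has drift at least $c_0$. The expected number of iterations and their expected total size are thus $O(m)$, independently of $L_1$. For large $L_1$, Markov's inequality shows that $a\le L_1-2m$ holds throughout with probability at least $1/2$. □

### 5.3 Two Objectives

With heavier tails, narrow valleys can be jumped over. The next gate permits the jump but punishes it. Two archive members, $A$ and $B$, advance on distant arms, and reaching $Y$ requires that both survive. At a closed place, whichever advances first removes the other. In an open gate, *brakes* make the leading member wait.

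**Theorem 4.** Let $Q$ be any unbiased operator that flips exactly one bit with probability at least a constant $p>0$. For all large multiples $n$ of 120, there is a family of functions $X\to\mathbb Z^2$ on which GSEMO with operator $Q$ has a time bound $h=\Theta(n)$, and for which the following holds. Under Gaussian noise with $1\le\sigma\le n^{1/4}$, every algorithm that finds an efficient point of each member with constant probability needs

$$\Omega\Big(\sigma^2h\,\frac{\log h}{\log\log h}\Big)$$

evaluations.

**Proof.** Put

$$t_0=\lceil(10/c_0)\ln m\rceil,\qquad w=C_0t_0+1,\qquad S=\lfloor m/(4w)\rfloor,\qquad J=\lfloor S/5\rfloor .$$

Then $J=\Theta(\log n/\log\log n)$, and by Lemma 4 it suffices to construct a gate with $J$ places. The lengths $4m\le L_1\le L_2\le L_3$, all $O(m)$, are fixed below. Put $G=L_1+m$.

*Construction.* A position $t\ge1$ has *level* $0$ if $t\le m$. It has level $s\in\{1,\dots,S\}$ if $m+4w(s-1)<t\le m+4ws$, and level $S+1$ beyond that. Each of the levels $1,\dots,S$ consists of four *quarters* of length $w$. The set $D$ and the function $g_0$ are given by the following table.

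| kind | $\zeta$ | range | $g_0$ |
|---|---|---|---|
| trunk | $(\tau,0,0)$ | $0\le\tau<L_1$ | $(G,\ \tau-G)$ |
| $A$-arm | $(2m,t,0)$ | level $0$ | $(4,\ t-m)$ |
| $A$-arm | $(2m,t,0)$ | level $s\in\{1,\dots,S\}$ | $(2s+4,\ 2s)$ |
| $A$-arm | $(2m,t,0)$ | level $S+1$, $t<L_3$ | $(G+t,\ 2S+2)$ |
| $A$-brake | $(2m+1,t,0)$ | second quarter of level $s\in\{1,\dots,S\}$ | $(2s,\ 2s+1)$ |

The $B$-arm and the $B$-brakes arise by exchanging the last two coordinates of $\zeta$, exchanging the two objectives, and replacing $L_3$ by $L_2$. An arm together with its brakes is a *side*. Arm points of level $S+1$ are *final*. The exits are

$$Y=\{(2m,0,L_2)\},\qquad Z=\{(L_1,0,0),\ (2m,L_3,0)\}.$$

For $j\ge1$, the function $g_j$ gives the $B$-side points of levels $5j-3,\dots,5j$ the value that points of the same kind have on level $5j-4$. Elsewhere it equals $g_0$. These changes are bounded and have disjoint supports.

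The following facts can be read off the table.

(i) Each of the five kinds of points is totally ordered by weak dominance. Hence the archive has at most five members.

(ii) Trunk points are dominated by the final $A$-points and are incomparable with all other side points.

(iii) Under $g_0$, a side point of level at least $s+3$ strictly dominates every side point of level at most $s$.

(iv) A side point of level at least 1 is near only to points of $D$ on the same side.

(v) Under $g_0$, points of opposite arms are incomparable if their levels differ by at most 1. A brake of level $s$ is incomparable with its own arm on level $s$ and with the opposite arm on level $s-1$. It is strictly dominated by the opposite arm on levels at least $s$.

Recall also that a value that is strictly dominated by an archive member remains so forever.

*Proof of (G1).* A visit starts on the trunk. The trunk member never moves back, and in each iteration it advances with probability at least $c_0/5$. It can only be removed by a final $A$-point. The latter advances in the same way and can only be replaced by final $A$-points. So the expected length of the visit is at most $5(L_1+L_3)/c_0$.

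*Proof of (G3).* By the argument for (5), with probability $\Omega(1)$ the archive becomes $\{(2m,0,0)\}$. With probability at least $c_0^2/2$, the next two iterations add position 1 of both arms. We count iterations from this moment.

For now, discard all mutations of size at least $w$. An arm member *leads* if its level exceeds that of the other arm member. Stop when both are final, when a leader leaves its level, or when the visit ends. Until then, the levels differ by at most 1. A brake can be created only from its own side and level. By (v), both arm members survive, and only a leader can have a brake.

A member on level 0 never moves back, and it advances with probability at least $c_0/5$. A non-leading member on one of the levels $1,\dots,S$ is replaced only by its own offspring, by (iv). By (P3), it leaves its level after $O(w)$ expected iterations. Hence the expected stopping time is $O(m+Sw)=O(m)$, with a constant independent of $L_1,L_2,L_3$. Choose $M_1=O(m)$ such that we stop within $M_1$ iterations with probability at least $0.9$. Set $L_1=4m+C_0M_1$.

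We show that a leader is unlikely to leave its level. Call an iteration *critical* if there is a leader that has a brake or stands in a second quarter. In a critical iteration, the following *braking move* has probability at least $c_0/5$.

- If there is no brake, the leader is selected and creates one by a unit move.
- Otherwise, the brake is selected and makes the unit move back onto the arm. The offspring has the same value as the leader and replaces it.

Consider a window of $t_0$ consecutive iterations. With probability at least $1-2m^{-2}$, its total size is less than $w$, and it contains a braking move if all its iterations are critical. With probability $1-O(1/m)$, this holds for all windows within the first $M_1$ iterations. Assume that it does.

A leader enters its level in the first quarter. To get from there beyond the second quarter without a brake, it would need $t_0$ consecutive critical iterations. So a brake is created first. From then on, every iteration is critical as long as this member leads, and braking moves are at most $t_0$ iterations apart. At the creation of the brake and after every braking move, both leader and brake are in the first half of the level. In between, they advance by less than $w$. So the leader does not leave its level.

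By (P2), with probability $1-O(1/m)$ no size of $w$ or more occurs in the first $M_1$ iterations, so the discarding has no effect. With probability $1-o(1)$, their total size is at most $C_0M_1$, so that no member comes near an exit. Altogether, with probability $\Omega(1)$ both arm members become final before any member is near $Z$.

The archive now consists of these two points, and neither side can remove the other. The $B$-member reaches $Y$ within $2L_2/c_0$ expected iterations, unless the visit ends earlier. The expected total size in this period is $O(L_2)$. Let $L_3$ be a sufficiently large constant multiple of $L_2$. Then with probability at least $1/2$, the $A$-member does not come near $Z$. This proves (G3) for any choice of $L_2\ge L_1$.

*Proof of (G2).* Let $\theta=j\ge1$ and $s_0=5j-4$. Call a $B$-side point *high* if its level is at least $s_0+5$. Every other $B$-side point has the $g_0$-value of a point of level at most $s_0$. We claim that a visit cannot accept both a high point and a final $A$-point.

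Suppose that a high point is accepted first. By (iv), its parent is an archive member on the $B$-side, and this parent is not high. By (iii), all $A$-side members therefore have level at most $s_0+2$. The high point removes them, and all $A$-side points of these levels remain dominated. By (iv), $A$-side points of larger level cannot be created any more.

Suppose instead that a final $A$-point is accepted first. By (iii), it dominates all $B$-side points that are not high. So the archive loses its $B$-side, and by (iv) no high point can be created. This proves the claim.

Every point of $D$ near $Y$ is high. If such a point is accepted, then by the claim and (ii) the archive has contained a trunk point all along. Put

$$M_2=\lceil10L_1/c_0\rceil,\qquad L_2=L_1+m+C_0M_2 .$$

By the Chernoff bound, the probability that the visit lasts $M_2$ iterations with a trunk member present throughout is at most $e^{-L_1/4}\le e^{-m}$. Coming near $Y$ within $M_2$ iterations requires a total size above $C_0M_2$, which has probability at most $e^{-M_2}$. This proves (G2). □

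**Remark 2.** In these instances, the Pareto front is a single point and the archive has at most five members. The overhead is thus not caused by the size of the output. By Remark 1, it is not caused by vector-valued observations either. Its source is the interaction between archive members.

## 6 Conclusions

We have studied the cost of transferring runtime bounds to integer-valued problems with independent noise of known bounded variance. For the (1+1) EA with fast or geometric mutation, every bound transfers with a factor $O(\sigma^2)$. For standard bit mutation, the worst-case factor is $\Theta(\sigma^2\log\log h)$. For GSEMO with two objectives, plain resampling is optimal in the worst case up to a factor $\log\log h$, for every unbiased operator with a constant single-bit probability. In this sense, noise is more expensive for Pareto optimization than for single-objective optimization.

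Several questions remain open. SHORTCUT has large constants and was designed for the proof, so a practical version would be of interest. The upper bounds use integrality and a known variance bound, and one would like to replace integrality by a minimal distance between objective values, as in Gutjahr (2012). The hard instances are artificial, and natural bi-objective problems may allow a smaller overhead. Finally, the gap between $\log h/\log\log h$ and $\log h$ remains to be closed.

## APPENDIX

**Proof of Lemma 3.** We write $*$ for the composition of mutation operators. Inequalities between operators are meant pointwise.

*A general bound.* Let $U_r$ flip $r$ distinct random bits. Let $Q=\sum_rp_rU_r$ have mean number of flips $\bar r$, and suppose that $U_1*Q\le\Lambda Q$ with $\Lambda\ge1$. A sequence of $r$ independent one-bit flips hits distinct bits with probability $n(n-1)\cdots(n-r+1)/n^r\ge e^{-r}$. Hence $U_r\le e^rU_1^{*r}$, and so $U_r*Q\le(e\Lambda)^rQ$. It follows that $\kappa(y)=1+|y|(1+\ln\Lambda)$ is admissible, and

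$$\chi(Q)\le1+\bar r\,(1+\ln\Lambda).\tag{7}$$

The hypothesis $U_1*Q\le\Lambda Q$ is equivalent to

$$p_{r-1}\frac{n-r+1}{n}+p_{r+1}\frac{r+1}{n}\le\Lambda p_r\qquad(0\le r\le n),\tag{8}$$

where $p_{-1}=p_{n+1}=0$.

*Geometric mutation.* Here (8) holds with $\Lambda=3$, and $\bar r\le1$. So (7) gives $\chi=O(1)$.

*Standard bit mutation.* For the binomial weights $p_r$, the first term in (8) is at most $rp_r$ and the second is at most $2p_r$. Put $\ell=\lceil\log_2T\rceil+8$. Obtain $Q_T$ by replacing $p_r$ with $p_\ell2^{\ell-r}$ for $\ell<r\le n$, and normalizing. If $\ell\ge n$, nothing changes.

The removed mass is $\sum_{r>\ell}p_r$, and the added mass is at most $p_\ell$. So the total variation distance is at most

$$\sum_{r\ge\ell}p_r\le1/\ell!\le2^{1-\ell}\le1/(100T).$$

The operator $Q_T$ satisfies (8) with $\Lambda=\ell+2$, and it has $\bar r=O(1)$. By (7), $\chi(Q_T)=O(\log\log T)$.

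*Fast mutation.* It suffices to show $Q*Q\le C_\beta Q$ for a constant $C_\beta$, since then a constant $\kappa$ is admissible. Let $B_t$ flip each bit independently with probability $t/n$, and write $Q=\sum_a\omega_aB_a$. We have

$$B_a*B_b=B_{a\circ b},\qquad a\circ b=a+b-2ab/n\in[\max(a,b),\,n/2].$$

For $0<t\le n/2$,

$$B_t\le\Big(\frac{n-t}{n-\lceil t\rceil}\Big)^nB_{\lceil t\rceil}\le e^2B_{\lceil t\rceil}.$$

It is therefore enough to show, for each integer $j$, that the pairs $a\le b$ with $\lceil a\circ b\rceil=j$ have total weight $\sum\omega_a\omega_b=O(\omega_j)$.

For such a pair, $b\ge j/2$, and so $\omega_b\le2^\beta\omega_j$. For fixed $a<n/2$, the map $b\mapsto a\circ b$ has slope $(n-2a)/n$, so at most $2n/(n-2a)$ values of $b$ qualify. For $a=n/2$, there is at most one. Splitting the sum at $a=n/4$ gives

$$\sum_{a<n/2}\omega_a\frac{2n}{n-2a}\le4+O(n^{1-\beta}\log n)=O(1),$$

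because $\beta>1$. □
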